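# Exponential Stability and Infinite-Horizon Performance Bounds for Online Clustering in Tube-Based Distributed MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies online clustering in tube-based model predictive control (MPC) of constrained linear networks, where clusters treat each other as bounded disturbances. For this architecture, van Dijk, Heemels and Chanfreut Palacio proved practical stability and bounded a predicted finite-horizon cost. Under their assumptions, and on their whole feasible set, we give a modified algorithm that stabilizes the origin exponentially without a dwell time. Its closed-loop infinite-horizon cost exceeds the centralized constrained optimum by at most a computable mismatch plus a communication penalty. Under additional uniform locality conditions, and for initial states that are nominally feasible with a margin, the mismatch is concentrated near the cluster boundaries, even when constraints are active. On lattices with equally priced partitions into cubes of side $L$ and a horizon of order $\log L$, the cost is then within a factor $1+O(1/L)$ of the optimum, independently of the number of agents. An example with agents of dimension $O(\log L)$ shows that no controller using connected clusters of this size achieves a better order.

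## I. Introduction

Coalitional control divides a network into clusters of cooperating agents and revises this division during operation [2]. Its purpose is to approach centralized performance while keeping the local problems small. For unconstrained linear systems, topologies can be compared through quadratic bounds on the cost-to-go plus a price for communication [3].

With hard constraints, the coupling between clusters is commonly handled by tube MPC [4]. For a fixed partition, convergence to the origin follows from suitable conditions on the tubes [5], [6], and the disturbance sets can be reduced online [7]. Changing partitions have been treated through dwell times [8] and through predicted transitions with robust stability guarantees [9].

The closest work is that of van Dijk, Heemels and Chanfreut Palacio [1], who select the partition by minimizing a *cluster mismatch* plus a communication penalty. They prove that the state approaches a ball whose radius is set by the tubes [1, Thm. 3]. They also show that the mismatch bounds the predicted finite-horizon loss relative to centralized MPC [1, Thm. 1]. However, their mismatch contains a worst-case tube term that does not vanish at the origin. Their assumptions also permit closed loops that do not converge and have infinite cost (Section V-A).

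Near-optimality independent of the network size is known for a different architecture, in which every agent uses the states in a ball around itself [10]–[12]. These results do not cover hard constraints, an extension left open in [10, Rem. 3.11]. Localized MPC can retain optimality under constraints by iterating between neighbors [13], and certificates for selecting partitions have been proposed for Markov decision processes [14]. We are not aware of a size-independent near-optimality guarantee for constrained linear networks controlled by disjoint clusters that exchange neither states nor plans.

In this paper, we keep the tubes and the MPC constraints of [1], and change the objective, the update of the nominal state and the switching rule. The main contributions are:

1. an algorithm that, under the assumptions of [1], is recursively feasible and exponentially stabilizing, reaches the least communication penalty in finite time, and satisfies a closed-loop infinite-horizon performance bound (Theorem 1);
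2. under locality conditions and a feasibility margin, a bound on the mismatch by the state energy near the cluster boundary, which gives the cost ratio $1+O(1/L)$ for equally priced cube partitions of lattices and a long enough horizon (Theorem 2 and Corollary 1); and
3. an example, with agents of dimension $O(\log L)$, in which every controller using connected clusters of that size has a worst-case ratio $1+\Omega(1/L)$, and a state-independent partition has ratio $1+\Omega(1)$ (Theorem 3).

Several ingredients are borrowed. The mismatch as a gap between an upper and an optimistic lower bound, and the use of Young's inequality, come from [1]. Accepting a new plan only if it improves a running bound follows [15] and [8]. Averaging over shifted partitions is the technique of [16], and Lemma 4 is in the spirit of decay results for inverses of localized matrices [17].

Section II states the problem, and Section III constructs the mismatch. Section IV gives the algorithm and its guarantees. Section V contains two analytical examples, and Section VI concludes.

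*Notation:* $\|\cdot\|$ is the Euclidean or induced norm, and $\mathbb B(R)$ is the closed ball of radius $R$ about the origin. The symbols $\oplus$ and $\ominus$ denote Minkowski sum and Pontryagin difference, and $\mathbf 1[\cdot]$ is an indicator. A cluster subscript denotes stacking, or a Cartesian product, over the agents of the cluster. It is dropped when the cluster is clear.

## II. Problem Formulation

### A. Dynamics

Agent $i\in\{1,\dots,N\}$ has state $x_i$ and input $u_i$. With $y_i=\operatorname{col}(x_i,u_i)$ and $D_{ij}=[A_{ij}\ B_{ij}]$, the dynamics and constraints are

$$
x_i(k+1)=\sum_j D_{ij}y_j(k),\qquad y_i(k)\in\mathcal Y_i:=\mathcal X_i\times\mathcal U_i. \tag{1}
$$

The sets $\mathcal X_i$ and $\mathcal U_i$ are compact polytopes with the origin in their interior, and $\mathcal Y=\prod_i\mathcal Y_i$. The stage cost is $\sum_i(x_i^\top Q_ix_i+u_i^\top R_iu_i)$ with $Q_i,R_i\succ0$. After a change of coordinates at each agent, we may assume that it equals $\|y\|^2$.

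### B. Multi-Cluster Network

Agents $i\ne j$ are neighbors if $D_{ij}\neq0$ or $D_{ji}\ne0$, and $\operatorname{dist}$ is the resulting graph distance. The *boundary* $\partial\mathcal C$ of a cluster $\mathcal C$ consists of its agents that have a neighbor outside $\mathcal C$. As long as the other agents satisfy their constraints,

$$
x_{\mathcal C}(k+1)=D_{\mathcal{CC}}y_{\mathcal C}(k)+w_{\mathcal C}(k),\qquad w_{\mathcal C}(k)\in\mathcal W_{\mathcal C}:=\bigoplus_{j\notin\mathcal C}D_{\mathcal Cj}\mathcal Y_j .
$$

The elements of $\mathcal W_{\mathcal C}$ vanish outside $\partial\mathcal C$.

Let $\mathcal C_{\rm adm}$ be the family of admissible clusters, and let $\mathcal P_{\rm adm}$ be any nonempty family of partitions into such clusters. For a partition $\mathcal P$, let $H_{\mathcal P}$ be the matrix $[D_{ij}]$ with all blocks inside clusters set to zero. Then $H_{\mathcal P}\mathcal Y\subseteq\prod_{\mathcal C\in\mathcal P}\mathcal W_{\mathcal C}$.

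Each cluster has a communication penalty $f_{\rm com}(\mathcal C)$. The *excess penalty* of a partition is

$$
f(\mathcal P):=\sum_{\mathcal C\in\mathcal P}f_{\rm com}(\mathcal C)-\min_{\mathcal P'\in\mathcal P_{\rm adm}}\sum_{\mathcal C\in\mathcal P'}f_{\rm com}(\mathcal C)\ge0 .
$$

### C. Design Objectives

As in [1], the model is exact, every admissible cluster can evaluate a scalar score from its own state, and a selector chooses the partition. Each active cluster then computes its input from its own measurements.

Our benchmark is $J^\star_\infty(x)$, the infimum of $\sum_{k\ge0}\|y(k)\|^2$ over all trajectories of (1) starting at $x$. It is at least $\|x\|^2$, and it is a lower bound on the closed-loop cost of every centralized MPC scheme that respects the constraints.

## III. Tube-Based MPC & The Mismatch Function

### A. Cluster-Level Tube-Based MPC

**Assumption 1.** Each $\mathcal C\in\mathcal C_{\rm adm}$ has the following ingredients.

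1. Gains $K_{\mathcal C}$ and $K_{\mathrm f,\mathcal C}$ for which $A_{K,\mathcal C}=A_{\mathcal{CC}}+B_{\mathcal{CC}}K_{\mathcal C}$ and $A_{\mathrm f,\mathcal C}=A_{\mathcal{CC}}+B_{\mathcal{CC}}K_{\mathrm f,\mathcal C}$ are Schur stable.
2. A compact convex set $\mathcal E_{\mathcal C}\ni0$ with $A_{K,\mathcal C}\mathcal E_{\mathcal C}\oplus\mathcal W_{\mathcal C}\subseteq\mathcal E_{\mathcal C}$.
3. A compact set $\mathcal Z_{\mathrm f,\mathcal C}$ with the origin in its interior, such that $A_{\mathrm f,\mathcal C}\mathcal Z_{\mathrm f,\mathcal C}\subseteq\mathcal Z_{\mathrm f,\mathcal C}\subseteq\mathcal X_{\mathcal C}\ominus\mathcal E_{\mathcal C}$ and $K_{\mathrm f,\mathcal C}\mathcal Z_{\mathrm f,\mathcal C}\subseteq\mathcal U_{\mathcal C}\ominus K_{\mathcal C}\mathcal E_{\mathcal C}$.

This is [1, Assumption 1] without the terminal cost. We take $\mathcal Z_{\mathrm f,\mathcal C}$ to be convex, since its convex hull satisfies the same conditions. Write $\overline{\mathcal Y}_{\mathcal C}=(\mathcal X_{\mathcal C}\ominus\mathcal E_{\mathcal C})\times(\mathcal U_{\mathcal C}\ominus K_{\mathcal C}\mathcal E_{\mathcal C})$.

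Fix a horizon $N_{\rm p}\geq1$. A *plan* for $\mathcal C$ is a sequence $\bar y_t=\operatorname{col}(z_t,v_t)\in\overline{\mathcal Y}_{\mathcal C}$, $t\ge0$, such that

$$
z_{t+1}=D_{\mathcal{CC}}\bar y_t,\qquad z_{N_{\rm p}}\in\mathcal Z_{\rm f},\qquad v_t=K_{\rm f}z_t\ \text{ for }t\ge N_{\rm p}.
$$

It is *feasible at* $x_{\mathcal C}$ if $x_{\mathcal C}-z_0\in\mathcal E_{\mathcal C}$. These are the constraints of the MPC problem in [1]. A partition is feasible at $x$ if each of its clusters has a feasible plan. Every $z_0\in\mathcal Z_{\rm f}$ starts a *terminal plan*, which uses $v_t=K_{\rm f}z_t$ throughout.

When a plan is executed, we periodically move the center of the tube toward the measured state. Choose an integer $\tau>N_{\rm p}$ and a number $a\in(0,\frac12)$ such that, for all admissible clusters,

$$
A_{\rm f}^{\tau-N_{\rm p}}\mathcal Z_{\rm f}\subseteq\tfrac12\mathcal Z_{\rm f},\qquad a\mathcal E\subseteq(\tfrac12-a)\mathcal Z_{\rm f}. \tag{2}
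$$

They exist by Assumption 1. Let $t$ count the steps since the plan was started, and put $\hat z_0=z_0$. The cluster applies

$$
u_t=\hat v_t+K(x_t-\hat z_t),\qquad \hat v_t=v_t+K_{\rm f}(\hat z_t-z_t). \tag{3}
$$

With $z'=A_{\mathcal{CC}}\hat z_t+B_{\mathcal{CC}}\hat v_t$, the center is updated by

$$
\hat z_{t+1}=\begin{cases}z'+a(x_{t+1}-z')&\text{if }\tau\text{ divides }t+1,\\ z'&\text{otherwise.}\end{cases} \tag{4}
$$

Thus $(\hat z_t,\hat v_t)=(z_t,v_t)$ for $t<\tau$, and $\hat v_t=K_{\rm f}\hat z_t$ for $t\ge N_{\rm p}$.

**Lemma 1.** Let Assumption 1 hold, and let all clusters of an admissible partition start feasible plans at $t=0$. Put $s_t=(1-a)^{\lfloor t/\tau\rfloor}$. Then $y_t\in s_t\mathcal Y$, the partition is feasible at every $x_t$, and each cluster satisfies

$$
x_t-\hat z_t\in s_t\mathcal E\quad(t\ge0),\qquad \hat z_t\in s_t\mathcal Z_{\rm f}\quad(t\ge N_{\rm p}). \tag{5}
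$$

*Proof.* Relation (5) holds at $t=0$. Suppose that it holds up to time $t$. Then $\operatorname{col}(\hat z_t,\hat v_t)\in s_t\overline{\mathcal Y}_{\mathcal C}$ for every cluster, so $y_t\in s_t\mathcal Y$. Hence $w_{\mathcal C}\in s_t\mathcal W_{\mathcal C}$ and $x_{t+1}-z'\in s_t\mathcal E$. If $\tau$ does not divide $t+1$, the terminal conditions now give (5) at $t+1$.

Otherwise, $z'$ equals $A_{\rm f}^{\tau-N_{\rm p}}z_{N_{\rm p}}$ or $A_{\rm f}^\tau\hat z_{t+1-\tau}$, so $z'\in\frac12s_t\mathcal Z_{\rm f}$. By (2) and (4),

$$
x_{t+1}-\hat z_{t+1}\in(1-a)s_t\mathcal E,\qquad \hat z_{t+1}\in s_t(\tfrac12\mathcal Z_{\rm f}\oplus a\mathcal E)\subseteq(1-a)s_t\mathcal Z_{\rm f}.
$$

This completes the induction. A feasible plan at $x_t$ is the shifted plan if $t<N_{\rm p}$, and the terminal plan from $\hat z_t$ otherwise. ∎

### B. The Upper Bound

The deviation from a plan has two sources: the initial error and the effect of each plan on the other clusters. A cluster can evaluate its own contribution to both. For each admissible cluster choose weights $\beta_i=\beta_{\mathcal C,i}>0$, $i\in\mathcal C$, and define

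$$
\Lambda_{\mathcal C}:=\sum_{i\in\mathcal C}\beta_i^{-1}\|x_i-z_{i,0}\|^2+\sum_{t\ge0}\sum_{i\in\mathcal C}\sum_{j\notin\mathcal C}\|D_{ji}\bar y_{i,t}\|^2 .
$$

We call $g>0$ *valid* if every execution as in Lemma 1, for every $\mathcal P\in\mathcal P_{\rm adm}$, satisfies

$$
\sum_{t\ge0}\sum_{i=1}^N(1+\beta_i^{-1})\|y_{i,t}-\bar y_{i,t}\|^2\le g\sum_{\mathcal C\in\mathcal P}\Lambda_{\mathcal C}. \tag{6}
$$

**Lemma 2.** Under Assumption 1, a valid $g$ exists for every choice of weights.

*Proof.* Fix $\mathcal P$, write $H=H_{\mathcal P}$, and stack the variables and ingredients of its clusters. Put $e=x-\hat z$ and $q=\hat z-z$, so that $y-\bar y=\operatorname{col}(e+q,\,Ke+K_{\rm f}q)$ and $q_0=0$. One step of the execution is

$$
e'=A_Ke+H\operatorname{col}(e+q,\,Ke+K_{\rm f}q)+H\bar y,\qquad q'=A_{\rm f}q,
$$

followed at multiples of $\tau$ by $(e',q')\mapsto((1-a)e',\,q'+ae')$. This is a $\tau$-periodic linear system with input $H\bar y$. Since $A_K\mathcal E\subseteq\mathcal E$ and $H\mathcal Y\subseteq\mathcal E$, it evolves in the linear span of $\mathcal E\times\mathcal Z_{\rm f}$.

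Take zero input and any initial condition $(e_0,q_0)\in\mathcal E\times\mathcal Z_{\rm f}$. The recursion is then the one obeyed by $(x-\hat z,\hat z)$ when the terminal plans from $q_0$ are executed at the state $e_0+q_0$. By (5), its solution lies in $s_t(\mathcal E\times\mathcal Z_{\rm f})$. The system is therefore exponentially stable on this span, and it has a finite $\ell_2$ gain from $(e_0,H\bar y)$ to $y-\bar y$.

By the Cauchy–Schwarz inequality, $\|e_0\|^2+\sum_t\|H\bar y_t\|^2$ is at most a constant times $\sum_{\mathcal C}\Lambda_{\mathcal C}$. Maximizing over the finitely many partitions gives (6). ∎

A valid $g$ can thus be obtained offline from gains of linear systems. Fix one, and define

$$
\Psi_{\mathcal C}(x_{\mathcal C},\bar y):=\sum_{t\ge0}\sum_{i\in\mathcal C}(1+\beta_i)\|\bar y_{i,t}\|^2+g\Lambda_{\mathcal C},\qquad
\bar J_{\mathcal C}(x_{\mathcal C}):=\min_{\bar y\text{ feasible at }x_{\mathcal C}}\Psi_{\mathcal C}, \tag{7}
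$$

with $\bar J_{\mathcal C}=\infty$ if no plan is feasible. The terms with $t\ge N_{\rm p}$ sum to a quadratic form in $z_{N_{\rm p}}$, given by a Lyapunov equation. Hence (7) has a convex quadratic objective and the same variables and constraints as the problem in [1].

Young's inequality with parameter $\beta_i$ at agent $i$, together with (6), shows that executing the optimal plans from $x$ gives

$$
\sum_{t\ge0}\|y_t\|^2\le\sum_{\mathcal C\in\mathcal P}\bar J_{\mathcal C}(x_{\mathcal C}). \tag{8}
$$

Let $r_0>0$ be such that every terminal set contains $\mathbb B(r_0)$. There is a $b_0>1$ with

$$
\bar J_{\mathcal C}(x_{\mathcal C})\le b_0\|x_{\mathcal C}\|^2\quad\text{whenever }\bar J_{\mathcal C}(x_{\mathcal C})<\infty. \tag{9}
$$

For $\|x_{\mathcal C}\|\le r_0$, this follows from the terminal plan starting at $x_{\mathcal C}$, whose cost is a quadratic form. For $\|x_{\mathcal C}\|>r_0$, it follows because $\Psi_{\mathcal C}$ is bounded over all states and their feasible plans.

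### C. The Lower Bound

Let $\xi^{\rm x}$ denote the state part of a state–input pair $\xi$. Define

$$
\underline J_{\mathcal C}(x_{\mathcal C}):=\min\sum_{t=0}^{N_{\rm p}-1}\|\xi_t\|^2, \tag{10}
$$

where the minimum is over $\xi_t\in\mathcal Y_{\mathcal C}$ with $\xi_0^{\rm x}=x_{\mathcal C}$ and $\xi^{\rm x}_{t+1}-D_{\mathcal{CC}}\xi_t\in\mathcal W_{\mathcal C}$ for $t\le N_{\rm p}-2$. This is the optimistic problem of [1], posed for a whole cluster instead of a single agent.

**Lemma 3.** Every partition satisfies $\sum_{\mathcal C\in\mathcal P}\underline J_{\mathcal C}(x_{\mathcal C})\le J_\infty^\star(x)$.

*Proof.* The restriction of any trajectory of (1) to $\mathcal C$ and to $t<N_{\rm p}$ is feasible for (10). ∎

### D. The Cluster Mismatch Function

We define $\delta_{\mathcal C}:=\bar J_{\mathcal C}-\underline J_{\mathcal C}$, with $\delta_{\mathcal C}=\infty$ if $\bar J_{\mathcal C}=\infty$. By (9), it is at most $b_0\|x_{\mathcal C}\|^2$ on the feasible set. It need not be smaller than the mismatch of [1] at every state, since it accounts for an infinite horizon.

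## IV. Dynamic Clustering Algorithm

### A. Switching Criterion

At time $k$, the best bound available from new plans is

$$
V^{\rm new}(k):=\min_{\mathcal P\in\mathcal P_{\rm adm}}\Big[\sum_{\mathcal C\in\mathcal P}\bar J_{\mathcal C}(x_{\mathcal C}(k))+f(\mathcal P)\Big]. \tag{11}
$$

The selector compares it with the unspent part $V^{\rm old}(k)$ of the previous bound.

**Algorithm 1.** Set $V^{\rm old}(0)=\infty$. For $k=0,1,\dots$:

1. Solve (7) for the admissible clusters and compute (11).
2. If $V^{\rm new}(k)\le V^{\rm old}(k)$, let $\mathcal P(k)$ be any minimizer in (11) and start the optimal plans of its clusters. Otherwise, keep the current partition and continue its executions.
3. Apply (3). Set $V(k)=\min\{V^{\rm new}(k),V^{\rm old}(k)\}$ and $V^{\rm old}(k+1)=V(k)-\|y(k)\|^2$.

The selector needs one score from each admissible cluster and one stage cost from each active cluster. Problem (10) is needed only to report the mismatch.

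### B. Theoretical Guarantees

**Assumption 2.** Some admissible partition is feasible at $x(0)$.

**Theorem 1.** Let Assumptions 1 and 2 hold, and put $b=b_0+r_0^{-2}\max_{\mathcal P\in\mathcal P_{\rm adm}}f(\mathcal P)$. Then Algorithm 1 has the following properties for all $k\ge0$.

1. *Recursive feasibility:* $V^{\rm new}(k)<\infty$ and $y(k)\in\mathcal Y$.
2. *Exponential stability:*
$$
\|x(k)\|^2+f(\mathcal P(k))\le b\,(1-1/b)^k\,\|x(0)\|^2. \tag{12}
$$
In particular, $f(\mathcal P(k))=0$ for all sufficiently large $k$.
3. *Closed-loop performance:*
$$
\sum_{t\ge k}\|y(t)\|^2\le J^\star_\infty(x(k))+\min_{\mathcal P\in\mathcal P_{\rm adm}}\Big[\sum_{\mathcal C\in\mathcal P}\delta_{\mathcal C}(x_{\mathcal C}(k))+f(\mathcal P)\Big]. \tag{13}
$$

*Proof.* Plans are started at $k=0$ by Assumption 2. Lemma 1 applies between consecutive starts, so the constraints hold and $\mathcal P(k)$ is feasible at $x(k+1)$. The first claim follows by induction.

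Let $k'\le k$ be the latest time at which plans were started. By the update rule and (8),

$$
V(k)=\sum_{\mathcal C\in\mathcal P(k)}\bar J_{\mathcal C}(x_{\mathcal C}(k'))+f(\mathcal P(k))-\sum_{t=k'}^{k-1}\|y(t)\|^2\ \ge\ \|y(k)\|^2+f(\mathcal P(k)).
$$

Next, $V(k)\le V^{\rm new}(k)\le b\|x(k)\|^2$. Indeed, if $\|x(k)\|\le r_0$, every admissible partition is feasible, and we apply (9) to one with $f(\mathcal P)=0$. Otherwise, we apply (9) to any feasible partition and use $f(\mathcal P)\le f(\mathcal P)\|x(k)\|^2/r_0^2$. Therefore

$$
V(k+1)\le V(k)-\|y(k)\|^2\le(1-1/b)V(k),
$$

which proves (12). Since $f$ takes finitely many values, $f(\mathcal P(k))$ is eventually zero.

Summing the first inequality gives $\sum_{t\ge k}\|y(t)\|^2\le V^{\rm new}(k)$. Lemma 3 then yields (13). ∎

The minimum in (13) runs over all admissible partitions. Thus one good partition suffices to bound the cost of the whole switched trajectory.

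### C. Guarantees for Large Networks

We next show that good partitions with small clusters exist. For $i\in\mathcal C$, define its *depth* and its tube section by

$$
h_i:=\min\{\operatorname{dist}(i,\partial\mathcal C),N_{\rm p}\},\qquad \mathcal T_i:=\{\operatorname{col}(e_i,(K_{\mathcal C}e)_i):e\in\mathcal E_{\mathcal C}\},
$$

where the distance to the empty set is infinite. Note that $\overline{\mathcal Y}_{\mathcal C}=\prod_{i\in\mathcal C}\overline{\mathcal Y}_i$ with $\overline{\mathcal Y}_i=\mathcal Y_i\ominus\mathcal T_i$.

**Assumption 3.** There are $c\ge1$, $d\ge1$ and $\lambda\in(0,1)$ with the following properties.

1. Every graph ball of radius $R$ contains at most $c(1+R)^d$ agents. Moreover, $\|D_{ij}\|\le c$ and $\mathcal Y_i\subseteq\mathbb B(c)$.
2. For every admissible cluster, the blocks of $G(t):=\operatorname{col}(I,K)A_K^t$ satisfy $\|G_{ij}(t)\|\le c\lambda^{t+\operatorname{dist}(i,j)}$. The terminal ingredients are $K_{\rm f}=K$ and $\mathcal Z_{\rm f}=\{z:G(t)z\in\overline{\mathcal Y}_{\mathcal C}\ \forall t\ge0\}$.
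3. For every admissible cluster and each of its agents, $\mathcal T_i\subseteq\mathbb B(c\lambda^{h_i})$ and $\mathcal T_i\oplus\mathbb B(1/c)\subseteq\mathcal Y_i$.

**Remark 1.** The gains need not be optimal. Suppose that item 1 holds and that all $\mathcal Y_i$ contain a ball of fixed radius about the origin. Suppose also that uniformly bounded gains $K_i$ make $A_{ii}+B_{ii}K_i$ uniformly exponentially stable, and that $\|D_{ij}\|\le\gamma$ for $i\ne j$. Take $K_{\mathcal C}=\operatorname{blkdiag}(K_i)$. For small $\gamma$, the block row sums of $A_K$ in local Lyapunov norms are at most some $\lambda_0<1$. The blocks of $A_K^t$ are then $O(\lambda_0^t)$ and vanish beyond distance $t$, and the minimal invariant tube has sections of size $O(\gamma\lambda_0^{h_i})$. Hence Assumptions 1 and 3 can be met for all clusters when $\gamma$ is below a threshold independent of $N$.

We write $A\lesssim B$ if $A$ is at most $B$ times a constant depending only on $c,d,\lambda$. By item 1, for every $\nu\in(0,1)$,

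$$
\sum_{t\ge0}\sum_j\nu^{\,t+\operatorname{dist}(i,j)}\ \text{ is bounded in terms of }c,d,\nu. \tag{14}
$$

**Lemma 4.** Under Assumptions 1 and 3, there are $\mu\in(0,1)$ and $g$, depending only on $c,d,\lambda$, such that $g$ is valid for the weights $\beta_i=\mu^{h_i}$.

*Proof.* Fix $\mathcal P$, write $H=H_{\mathcal P}$, and let $G(t)$ be block diagonal over its clusters. Since $K_{\rm f}=K$, (3) reads $u_t=v_t+K(x_t-z_t)$. With $*$ denoting convolution in time, the deviation $\varepsilon=y-\bar y$ satisfies

$$
\varepsilon=G*\omega+S*\varepsilon .
$$

Here $\omega_0=x_0-z_0$, $\omega_{t+1}=H\bar y_t$, $S(0)=0$ and $S(t+1)=G(t)H$. Thus $\varepsilon=\Theta*\omega$, where $\Theta=\sum_{n\ge0}S^{*n}*G$. We bound $S^{*n}$ in two ways.

First, $\|S_{ij}(t)\|\lesssim\lambda^{t+\operatorname{dist}(i,j)}$. Induction using the triangle inequality and (14) gives

$$
\|S^{*n}_{ij}(t)\|\le M_0^n\lambda^{(t+\operatorname{dist}(i,j))/2}\quad\text{for some }M_0\lesssim1.
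$$

Second, if $y_i\in\mathcal T_i$, then $\|c^{-2}y_i\|\le1/c$, so $(1+c^{-2})y_i\in\mathcal Y_i$. Hence $\mathcal T_i\subseteq\theta\mathcal Y_i$ with $\theta=(1+c^{-2})^{-1}$. By invariance of the tubes, convolution with $S$ maps $\mathcal Y$-valued sequences to $\theta\mathcal Y$-valued sequences. Applying this $n$ times to an impulse of norm $1/c$ at agent $j$ gives $\|S^{*n}_{ij}(t)\|\le c^2\theta^n$.

Choose $\kappa\in(0,1)$ with $M_0^\kappa\theta^{1-\kappa}<1$, and put $\mu=\lambda^{\kappa/4}$. Take the geometric mean of the two bounds with exponents $\kappa$ and $1-\kappa$, sum over $n$, and convolve with $G$. Since $\lambda<\mu^2$, (14) gives $\|\Theta_{ij}(t)\|\lesssim\mu^{2(t+\operatorname{dist}(i,j))}$. By Cauchy–Schwarz,

$$
\|\varepsilon_{i,t}\|^2\lesssim\sum_{s\le t}\sum_j\mu^{2(t-s+\operatorname{dist}(i,j))}\|\omega_{j,s}\|^2 .
$$

The depths of neighbors differ by at most one, also across clusters, where both are zero. Hence $1+\beta_i^{-1}\le2\mu^{-\operatorname{dist}(i,j)}\beta_j^{-1}$, and the left side of (6) is $\lesssim\sum_{j,s}\beta_j^{-1}\|\omega_{j,s}\|^2$. For $s\ge1$, the vector $\omega_s$ is supported on cluster boundaries, where $\beta_j=1$. As the degrees are bounded, the last sum is $\lesssim\sum_{\mathcal C}\Lambda_{\mathcal C}$. ∎

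**Definition 1.** Let $\eta\in(0,1)$ and let $N_0\ge0$ be an integer. The state $x_{\mathcal C}$ is *$(\eta,N_0)$-feasible* if the nominal cluster model can be steered from $x_{\mathcal C}/(1-\eta)$ into $\mathcal Z_{\rm f}$ in $N_0$ steps, with state–input pairs in $\overline{\mathcal Y}_{\mathcal C}$.

This condition allows $\|x\|^2$ to be of order $N$, and it allows active constraints along the optimal trajectory.

**Theorem 2.** Let Assumptions 1 and 3 hold, and use the weights and the constant $g$ of Lemma 4. For all $\eta$ and $N_0$ there are $M$, $T$ and $\rho\in(0,1)$, depending only on $c,d,\lambda,\eta,N_0$, such that the following holds. If $N_{\rm p}\ge T$, $\mathcal C\in\mathcal C_{\rm adm}$ and $x_{\mathcal C}$ is $(\eta,N_0)$-feasible, then

$$
\delta_{\mathcal C}(x_{\mathcal C})\le M\sum_{i\in\mathcal C}\rho^{h_i}\|x_i\|^2. \tag{15}
$$

*Proof.* We convert the optimistic trajectory of (10) into a plan by mixing in a trajectory that has a constraint margin. The mixing weight decays geometrically with depth, so that the error it causes is proportional to the margin it supplies.

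All agent indices range over $\mathcal C$. Implied constants may now also depend on $\eta$ and $N_0$. They do not depend on a small parameter $\sigma>0$, which is fixed in Step 4. Put $\rho=(1+\sigma)^{-1}$, and require $\sigma\le1/(2c^2)$ and $\rho\ge\max\{\mu,\lambda^{1/4}\}$.

*Step 1: Interpolation.* Scale the trajectory of Definition 1 by $1-\eta$ and continue it with the gain $K$. This gives a nominal trajectory $\zeta$ from $x_{\mathcal C}$ with $\zeta_{i,t}\in(1-\eta)\overline{\mathcal Y}_i$ and $\|\zeta_{i,t}\|\lesssim\lambda^t$. Using this decay bound, choose $T\ge1$ such that $\|\zeta_{i,T}\|\le\sigma$ for all $i$.

Since $\zeta$ is feasible for (10), that problem has a minimizer $\xi$. Set $\xi_t=0$ for $t<0$ and for $t\ge N_{\rm p}$. Define

$$
\alpha_{i,t}=\min\big\{1,\ \sigma^{-1}\rho^{\min\{h_i,\,N_{\rm p}-t\}}\big\},\qquad
m_i=\min\big\{1,\ \sigma^{-1}\max_j\rho^{\operatorname{dist}(i,j)}\|x_j\|\big\}.
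$$

Directly from these definitions:

- (a) $\alpha_{j,s}\le\rho^{-\max\{|t-s|,\,\operatorname{dist}(i,j)\}}\alpha_{i,t}$ and $m_j\le\rho^{-\operatorname{dist}(i,j)}m_i$.
- (b) $\alpha_{i,t}=1$ if $h_i\le1$ or $t\ge N_{\rm p}-1$.
- (c) If $\alpha_{i,t}<1$, then $\rho^{h_i}\le\sigma\alpha_{i,t}$. If $m_i<1$, then $\|x_i\|\le\sigma m_i$.

Consider the sequence

$$
\tilde y_{i,t}=(1-\alpha_{i,t})\xi_{i,t}+\alpha_{i,t}m_i\mathbf 1[t<T]\,\zeta_{i,t}.
$$

*Step 2: Correction.* The defects of $\tilde y$ in the nominal dynamics are $r_{\cdot,0}=x_{\mathcal C}-\tilde y_0^{\rm x}$ and $r_{\cdot,t+1}=D_{\mathcal{CC}}\tilde y_t-\tilde y^{\rm x}_{t+1}$. The initial defect is $r_{i,0}=\alpha_{i,0}(1-m_i)x_i$. By (c), its norm is at most $\sigma\alpha_{i,0}m_i$.

By (b), $\xi$ contributes nothing to $r_{i,t+1}$ if $i\in\partial\mathcal C$ or $t\ge N_{\rm p}-1$. In all other cases $\xi$ obeys the nominal dynamics at agent $i$, and its contribution is

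$$
\sum_j(\alpha_{i,t+1}-\alpha_{j,t})D_{ij}\xi_{j,t}.
$$

The contribution of $\zeta$ is zero for $t\ge T$. For $t<T$, it is

$$
\sum_j(\alpha_{j,t}m_j-\alpha_{i,t+1}m_i)D_{ij}\zeta_{j,t}+\mathbf 1[t+1=T]\,\alpha_{i,T}m_i\zeta_{i,T}^{\rm x}.
$$

For $\operatorname{dist}(i,j)\le1$, property (a) bounds the absolute values of the two coefficients by $\sigma\alpha_{i,t+1}$ and $3\sigma\alpha_{i,t+1}m_i$, respectively. Therefore

$$
\|r_{i,t}\|\lesssim\sigma\alpha_{i,t}\psi_{i,t},\qquad \psi_{i,t}:=m_i\mathbf 1[t\le T]+\sum_{j:\operatorname{dist}(i,j)\le1}\|\xi_{j,t-1}\|\lesssim1 .
$$

Put $p=G*r$ and $\bar y=\tilde y+p$. Then $p_0^{\rm x}=r_{\cdot,0}$ and $p^{\rm x}_{t+1}=D_{\mathcal{CC}}p_t+r_{\cdot,t+1}$. Hence $\bar y$ is a nominal trajectory with $z_0=x_{\mathcal C}$. By (a),

$$
\|p_{i,t}\|\lesssim\sigma\alpha_{i,t}\sum_{s\le t}\sum_j(\lambda/\rho)^{t-s+\operatorname{dist}(i,j)}\psi_{j,s}\lesssim\sigma\alpha_{i,t}. \tag{16}
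$$

Square the first inequality in (16), apply Cauchy–Schwarz, and use (a) once more. Since $\lambda/\rho^2\le\sqrt\lambda$, (14) gives

$$
\sum_{i,t}\frac{\|p_{i,t}\|^2}{\alpha_{i,t}}\lesssim\sigma^2\sum_{i,t}\alpha_{i,t}\psi_{i,t}^2\lesssim\sigma^2(I_1+I_2), \tag{17}
$$

where $I_1=\sum_{i,t}\alpha_{i,t}\|\xi_{i,t}\|^2$ and $I_2=\sum_{t\le T}\sum_i\alpha_{i,t}m_i^2$.

*Step 3: Constraints.* Let $|\cdot|_i$ be the gauge of the convex set $\overline{\mathcal Y}_i\supseteq\mathbb B(1/c)$, and write $\alpha=\alpha_{i,t}$. If $\alpha<1$, then (c) gives $\mathcal T_i\subseteq\mathbb B(c\sigma\alpha)\subseteq c^2\sigma\alpha\mathcal Y_i$. In that case $(1-c^2\sigma\alpha)\mathcal Y_i\subseteq\overline{\mathcal Y}_i$, so $|\xi_{i,t}|_i\le1+2c^2\sigma\alpha$. If $\alpha=1$, then $\xi_{i,t}$ does not enter $\tilde y_{i,t}$. In both cases, (16) gives

$$
|\bar y_{i,t}|_i\le(1-\alpha)(1+2c^2\sigma\alpha)+\alpha(1-\eta)+c\|p_{i,t}\|\le1-\alpha(\eta-M_1\sigma)
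$$

for some $M_1\lesssim1$. Thus $\bar y_t\in\overline{\mathcal Y}_{\mathcal C}$ for all $t$, provided $M_1\sigma\le\eta$.

For $t\ge N_{\rm p}\ge T$ we have $\bar y_t=p_t$, and hence $v_t=Kz_t$. By Assumption 3.2, $z_{N_{\rm p}}\in\mathcal Z_{\rm f}$. So $\bar y$ is a plan that is feasible at $x_{\mathcal C}$.

*Step 4: Cost.* Since $z_0=x_{\mathcal C}$, we have $\Psi_{\mathcal C}\le\sum_{i,t}\chi_i\|\bar y_{i,t}\|^2$, where $\chi_i\lesssim1$ for all $i$ and $\chi_i=1+\mu^{h_i}$ outside $\partial\mathcal C$. Convexity gives

$$
\|\bar y_{i,t}\|^2\le(1-\alpha)\|\xi_{i,t}\|^2+2c^2\alpha m_i^2\mathbf 1[t<T]+2\|p_{i,t}\|^2/\alpha .
$$

If $\alpha<1$, then (b) and (c) give $\chi_i(1-\alpha)\le(1+\sigma\alpha)(1-\alpha)\le1-\alpha/2$. The bound $\chi_i(1-\alpha)\le1-\alpha/2$ also holds for $\alpha=1$. Summing and using (17),

$$
\bar J_{\mathcal C}(x_{\mathcal C})\le\underline J_{\mathcal C}(x_{\mathcal C})-(\tfrac12-M_2\sigma^2)I_1+M_2I_2
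$$

for some $M_2\lesssim1$. Now fix $\sigma$ so that, in addition, $M_1\sigma\le\eta$ and $M_2\sigma^2\le\frac12$. This also fixes $\rho$ and $T$, and it gives $\delta_{\mathcal C}\le M_2I_2$.

For $t\le T$ we have $\alpha_{i,t}\le\sigma^{-1}\rho^{h_i-T}$, because $h_i\le N_{\rm p}$. Using $h_i\ge h_j-\operatorname{dist}(i,j)$,

$$
I_2\le\frac{T+1}{\sigma^3\rho^{T}}\sum_{i,j}\rho^{h_i+2\operatorname{dist}(i,j)}\|x_j\|^2\le\frac{T+1}{\sigma^3\rho^{T}}\sum_j\rho^{h_j}\|x_j\|^2\sum_i\rho^{\operatorname{dist}(i,j)} .
$$

Together with (14), this proves (15). ∎

**Corollary 1.** Let Assumptions 1 and 3 hold, with the weights of Lemma 4 and $N_{\rm p}\ge T$. Suppose that a random admissible partition $\mathcal P$ places each agent on a cluster boundary with probability at most $\pi$. Suppose also that $x_{\mathcal C}(0)$ is $(\eta,N_0)$-feasible for every cluster that can occur in $\mathcal P$. Then Algorithm 1 satisfies

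$$
\sum_{k\ge0}\|y(k)\|^2\le\big(1+M'(\pi+\rho^{N_{\rm p}})\big)J^\star_\infty(x(0))+\mathbb E f(\mathcal P), \tag{18}
$$

where $M'$ depends only on $c,d,\lambda,\eta,N_0$.

*Proof.* Let $\partial\mathcal P$ be the union of the cluster boundaries. Then $\rho^{h_i}\le\rho^{N_{\rm p}}+\sum_{j\in\partial\mathcal P}\rho^{\operatorname{dist}(i,j)}$. By (14), the expectation of the last sum is at most a constant times $\pi$. Bound the minimum in (13) by the expectation, apply (15), and use $\|x(0)\|^2\le J^\star_\infty(x(0))$. ∎

The random partition appears only in the analysis. For example, let the graph be a subgraph of the grid $\mathbb Z^d$, or a $d$-dimensional torus whose side is a multiple of $L$. Let $\mathcal P_{\rm adm}$ consist of the $L$ diagonal translates of the tiling by cubes of side $L$, all with the same total penalty. A uniformly chosen translate has $\pi\le2d/L$. For $N_{\rm p}\ge\max\{T,\ \ln L/\ln(1/\rho)\}$, the corollary gives

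$$
\sum_{k\ge0}\|y(k)\|^2\le\Big(1+\frac{(2d+1)M'}{L}\Big)J^\star_\infty(x(0)). \tag{19}
$$

The selector compares only $L$ partitions, and every optimization problem involves at most $L^d$ agents. None of the constants depends on $N$ or on the dimensions of the agents.

## V. Analytical Examples

### A. Practical versus exponential stability

Consider two scalar agents with $x_1(k+1)=u_2(k)$ and $x_2(k+1)=u_1(k)$. Let $\mathcal X_i=[-2,2]$ and $\mathcal U_i=[-1,1]$, and let only singletons be admissible. The choices $K_i=1$, $K_{\mathrm f,i}=0$ and $\mathcal E_i=\mathcal Z_{\mathrm f,i}=[-1,1]$, with terminal cost $z_i^2$, satisfy the assumptions of [1]. The tightened input sets equal $\{0\}$, which those assumptions allow.

At $x=(1,1)$, the zero nominal trajectory is optimal for the controller of [1], so it applies $u=x$. The state therefore stays at $(1,1)$, and the closed-loop cost is infinite. With the same ingredients, Algorithm 1 converges exponentially by Theorem 1.

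### B. Optimality of the order $1/L$

A *clustering controller of size* $L^d$ first selects a partition $\mathcal P$ into connected clusters of at most $L^d$ agents. The selection may depend arbitrarily on the whole state $x(0)$. Each cluster then applies an input $u_{\mathcal C}(0)$ that is an arbitrary function of $\mathcal P$ and $x_{\mathcal C}(0)$. Later inputs are unrestricted.

For such cluster families, this class contains Algorithm 1 and the algorithm of [1]. It also contains controllers that use the choice of partition to signal information between clusters.

**Theorem 3.** Let $d\ge1$ and $L\ge2$ be integers, let $n>L^d$ be a multiple of $L$, and put $\gamma=1/(8d)$. There is a network on the torus $\mathbb Z_n^d$, with agents of dimension $O(d\log L)$, that has the following properties.

1. Assumptions 1 and 3 hold for all clusters, with $c=3^d$ and $\lambda=\frac12$. Every state in $\mathcal X_0=\{x:\max_i\|x_i\|\le\frac14\}$ is $(\frac12,0)$-feasible for every cluster.
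2. Every clustering controller of size $L^d$ has cost at least $\big(1+\gamma^2/(32L)\big)J_\infty^\star(x(0))$ for some nonzero $x(0)\in\mathcal X_0$.
3. If its first partition is the same for all $x(0)$ near the origin, the factor in item 2 can be replaced by $1+\gamma^2/4$.

*Proof.* Put $\ell=\lceil8\ln(3eL)\rceil$. For each of its $2d$ neighbors $j$, agent $i$ has states $x^{\rm a}_{ij},x^{\rm b}_{ij}\in\mathbb R^\ell$ and an input $u_{ij}\in\mathbb R^\ell$, with

$$
x^{\rm a}_{ij}(k+1)=0,\qquad x^{\rm b}_{ij}(k+1)=u_{ij}(k)+\gamma x^{\rm a}_{ji}(k).
$$

Let $\mathcal X_i$ and $\mathcal U_i$ be polytopes between $\mathbb B(1)$ and $\mathbb B(2)$. Take $K=K_{\rm f}=0$, $\mathcal E_{\mathcal C}=\mathcal W_{\mathcal C}$, and the terminal sets of Assumption 3.

Then $A_{\mathcal{CC}}^2=0$ and $A_{\mathcal{CC}}\mathcal W_{\mathcal C}=\{0\}$. The tube sections vanish off the boundary and lie in $\mathbb B(2\gamma\sqrt{2d})\subseteq\mathbb B(\frac12)$. Each terminal set contains all $z$ with $\max_i\|z_i\|\le\frac12$. Item 1 follows.

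Consider initial states $x\in\mathcal X_0$ with $x^{\rm b}=0$. Completing the square shows that the optimal input is $u_{ij}(0)=-\gamma x_{ji}^{\rm a}/2$, followed by zero. It also shows that every controller has a cost $J$ satisfying

$$
J\ge J^\star_\infty+2\sum_{(i,j)}\big\|u_{ij}(0)+\tfrac\gamma2x^{\rm a}_{ji}\big\|^2,\qquad J_\infty^\star=(1+\tfrac{\gamma^2}2)\|x\|^2\le2\|x\|^2. \tag{20}
$$

Let the entries of $x^{\rm a}$ be independent and uniform on $\{-s,s\}$, with $s>0$ small enough that $x\in\mathcal X_0$. Call a coordinate of $u_{ij}(0)$ a *miss* if it has the same sign as the corresponding coordinate of $x^{\rm a}_{ji}$, counting zero as positive. Each miss adds at least $\gamma^2s^2/2$ to the right side of (20).

Fix a partition, and let $m$ be the number of edges that it cuts. We first show that $m\ge dN/L$. The Loomis–Whitney inequality [18] states that the sizes of the $d$ projections of $\mathcal C$ along the coordinate axes have product at least $|\mathcal C|^{d-1}$. Hence at least $d|\mathcal C|^{1-1/d}\ge d|\mathcal C|/L$ coordinate lines meet $\mathcal C$. Since $|\mathcal C|<n$, each of them contains an edge leaving $\mathcal C$ in the positive direction. Summing over the clusters gives the claim.

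For this fixed partition, evaluate the controller's input functions at the random state, extending them arbitrarily where they are undefined. Order the clusters. On each cut edge, consider only the input $u_{ij}(0)$ for which $i$ lies in the earlier cluster. If the cluster states are revealed in this order, that input is determined before $x^{\rm a}_{ji}$ is revealed. The $\ell m$ miss indicators are therefore independent fair coins. By Hoeffding's inequality [19], fewer than $\ell m/4$ misses occur with probability at most $e^{-\ell m/8}\le(3eL)^{-m}$.

A partition into connected clusters is determined by its cut edges, so at most $\binom{dN}{m}\le(eL)^m$ partitions cut $m$ edges. Since $\sum_{m\ge1}3^{-m}<1$, there is one initial state at which *every* allowed partition has at least $\ell dN/(4L)$ misses. As $\|x\|^2=2dN\ell s^2$, (20) gives

$$
J-J^\star_\infty\ge\frac{\gamma^2}{16L}\|x\|^2\ge\frac{\gamma^2}{32L}J^\star_\infty .
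$$

This proves item 2.

For item 3, take an edge $\{i,j\}$ cut by the fixed partition. Let one coordinate of $x^{\rm a}_{ji}$ equal $\pm s$, with $s$ small, and set all other states to zero. The cluster of $i$ applies the same input in both cases, so one of them produces a miss. In that case $J-J^\star_\infty\ge\gamma^2s^2/2\ge\gamma^2J^\star_\infty/4$. ∎

Thus (19) has the best possible order among bounds that depend only on the constants in Assumption 3 and Definition 1. Item 3 shows that a deterministic controller needs a state-dependent partition to achieve it.

Item 3 also applies to the selection rule of [1] when its candidates are optimized and the sum of its tube terms and communication penalties has a unique minimizing partition. Its nominal costs vanish as $x\to0$, so that partition is selected throughout a neighborhood of the origin.

## VI. Conclusion

Under the tube assumptions of [1], online clustering can be made exponentially stabilizing, with a bound on its closed-loop infinite-horizon loss. With uniform locality and a nominal feasibility margin, equally priced cube partitions of a lattice and a horizon of order $\log L$ give a relative loss of order $1/L$. This order is optimal when the agent dimensions are unrestricted.

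The constants were not optimized, and the method was not evaluated numerically. Open problems include extending Theorem 2 to states that are feasible only with a nonzero initial tube error, treating external disturbances, and finding the optimal order for agents of fixed dimension.

## References

[1] S. van Dijk, W. P. M. H. Heemels, and P. Chanfreut Palacio, "Online adaptive clustering in robust distributed model predictive control," arXiv:2611.13923, 2026.

[2] F. Fele, J. M. Maestre, and E. F. Camacho, "Coalitional control: Cooperative game theory and control," *IEEE Control Syst. Mag.*, vol. 37, 2017.

[3] J. M. Maestre, D. Muñoz de la Peña, A. Jiménez Losada, E. Algaba, and E. F. Camacho, "A coalitional control scheme with applications to cooperative game theory," *Optim. Control Appl. Methods*, vol. 35, 2014.

[4] D. Q. Mayne, M. M. Seron, and S. V. Raković, "Robust model predictive control of constrained linear systems with bounded disturbances," *Automatica*, vol. 41, 2005.

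[5] S. Riverso and G. Ferrari-Trecate, "Tube-based distributed control of linear constrained systems," *Automatica*, vol. 48, 2012.

[6] B. Hernandez, P. Baldivieso, and P. Trodden, "Distributed MPC: Guaranteeing global stability from locally designed tubes," arXiv:1611.00586, 2016.

[7] P. A. Trodden and J. M. Maestre, "Distributed predictive control with minimization of mutual disturbances," *Automatica*, vol. 77, 2017.

[8] P. R. Baldivieso-Monasterios and P. A. Trodden, "Coalitional predictive control: Consensus-based coalition forming with robust regulation," *Automatica*, vol. 125, 2021.

[9] E. Masero, J. M. Maestre, A. Ferramosca, M. Francisco, and E. F. Camacho, "Robust coalitional model predictive control with predicted topology transitions," *IEEE Trans. Control Netw. Syst.*, 2021.

[10] S. Shin, Y. Lin, G. Qu, A. Wierman, and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," *SIAM J. Control Optim.*, vol. 61, 2023; arXiv:2204.05551.

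[11] E. Xu, S. Kar, and G. Qu, "Distributed truncated predictive control for networked systems under uncertainty: Stability and near-optimality guarantee," arXiv:2310.06194, 2023.

[12] C. Zhou and J. Matias, "Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis," arXiv:2610.11699, 2026.

[13] J. S. Li and C. Amo Alonso, "Global performance guarantees for localized model predictive control," arXiv:2303.11264, 2023.

[14] X. Wang, C. Cao, and H. Tang, "Reachability-certified subteam decomposition for locally interacting multi-agent MDPs," arXiv:2609.08366, 2026.

[15] P. O. M. Scokaert, D. Q. Mayne, and J. B. Rawlings, "Suboptimal model predictive control (feasibility implies stability)," *IEEE Trans. Autom. Control*, vol. 44, 1999.

[16] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, vol. 32, 1985.

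[17] S. Jaffard, "Propriétés des matrices « bien localisées » près de leur diagonale et quelques applications," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 7, 1990.

[18] L. H. Loomis and H. Whitney, "An inequality related to the isoperimetric inequality," *Bull. Amer. Math. Soc.*, vol. 55, 1949.

[19] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
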